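# Inductive matrix completion with optimal sample complexity and minimax error

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive matrix completion (IMC) recovers a low-rank matrix from a few entries and from features of its rows and columns. Yang and Ma (2026) showed that noisy IMC is possible at a sample size governed by the feature dimension. Their sample size is quadratic in the rank, the incoherence and the condition number, and their guarantee requires a strong signal.

We remove these losses. For a rank-$r$, $\mu_0$-incoherent matrix with $a$-dimensional, $\mu_1$-incoherent features, we give a polynomial-time projected gradient method that uses $O(\mu_0r\cdot\mu_1a\log(\mu_1a))$ entries. It starts from zero and converges linearly with rate $1/2$. Under sub-Gaussian noise of level $\sigma$ and sampling rate $p$, its Frobenius error is $O(\sigma\sqrt{ra/p})$. Nothing is assumed about the singular values or the noise level, and lower bounds match both rates.

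The proof rests on a restricted isometry for the sampling operator, which we derive from a new strongly convex potential on incoherent low-rank matrices. The same sample size suffices when the side-information is inexact.

## 1 Introduction

Let $L^\star\in\mathbb R^{n_1\times n_2}$ have rank $r$. Suppose its column and row spaces lie in the ranges of known orthonormal matrices $X\in\mathbb R^{n_1\times a_1}$ and $Y\in\mathbb R^{n_2\times a_2}$, so that $L^\star=XZ^\star Y^\top$. Inductive matrix completion asks for an estimate of $L^\star$ from

$$M=\mathcal P_\Omega(XZ^\star Y^\top+E),\tag{1}$$

where $E$ is noise and $\Omega$ contains each entry independently with probability $p$.

Write $n=n_1\vee n_2$ and $a=a_1\vee a_2$, and let $\mu_0,\mu_1,\mu_2$ be the incoherence parameters of $L^\star,X,Y$. Three quantities describe the problem:

$$m=n_1n_2p,\qquad s=\mu_0r,\qquad d=\mu_1a_1\vee\mu_2a_2 .$$

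Without noise, nuclear norm minimization succeeds when $m\gtrsim sd\log d\log n$ (Chen, 2015, Theorem 2). With noise, Theorem 1 of Yang and Ma (2026) requires

$$m\gtrsim\kappa^2s^2d\log n\qquad\text{and}\qquad\gamma_E:=p^{-1}\|X^\top\mathcal P_\Omega(E)Y\|\lesssim\sigma_{\min}/\sqrt{\kappa r}.$$

Here $\kappa$ is the condition number of $L^\star$ and $\sigma_{\min}$ is its least nonzero singular value. Once $\kappa r\ge\sqrt a$, this sample size exceeds the number of entries of $Z^\star$. This leads to a first question.

> *Can noisy IMC be solved efficiently from as few entries as are needed to identify $L^\star$ without noise?*

Their error bound for sub-Gaussian noise also contains $\kappa$, the incoherence of the features, and $\log n$. This leads to a second.

> *Can the minimax error be attained at that sample size, for every spectrum and every noise level?*

We show that both are possible.

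### 1.1 Our Contributions

**Optimal guarantees with exact side-information.** The table compares Theorem 1 and Corollary 1 with the corresponding results of Yang and Ma. Absolute constants are omitted, and $\zeta$ is the failure probability, which is of order $n^{-10}$ in their work. We write $\tilde r=\|L^\star\|_F^2/\sigma_{\min}^2$, which is at least $r$.

| | Yang and Ma (2026) | This paper |
|---|---|---|
| Sample size | $\kappa^2s^2d\log n$ | $sd\log(d/\zeta)$ |
| Noise condition | $\gamma_E\lesssim\sigma_{\min}/\sqrt{\kappa r}$ | none |
| Error, general noise | $\sqrt{\kappa\tilde r}\,\gamma_E$ | $\sqrt r\,\gamma_E$ |
| Error, sub-Gaussian noise | $\sigma\sqrt{\kappa\tilde rd\log(n)/p}$ | $\sigma\sqrt{(ra+\log(1/\zeta))/p}$ |
| Steps to halve the optimization error | $(n/(n_1\wedge n_2))^2\kappa^2s^2$ | $1$ |

Proposition 1 gives lower bounds for the sample size and the Gaussian error. Our steps cost more than theirs, since each solves a semidefinite program in the feature dimension.

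**A restricted isometry with one logarithm.** We replace projection onto incoherent low-rank matrices by a convex relaxation. We then show that sampling is nearly isometric on every error the relaxation can produce (Lemma 2). The main new ingredient is the convexity inequality in Lemma 3.

**Inexact side-information.** Theorem 2 gives an oracle inequality at the same sample size. Its leading term is the approximation error, with coefficient one.

### 1.2 Related Work

**Matrix completion without side-information.** Candès and Tao (2010) proved that order $\mu_0rn\log n$ entries are necessary. In the noiseless case this order was recently attained by nuclear norm minimization (Yan et al., 2026; see also the work cited in Hariri, 2026) and by a nonconvex method (Hariri, 2026). Cai, Lu and You (2026) came within a logarithmic factor. These theorems do not cover side-information or noise.

**Inductive matrix completion.** The noiseless theory includes Xu, Jin and Zhou (2013), Chen (2015), Zhang, Du and Gu (2018), and Zilber and Nadler (2022). Chen, Li and Ma (2022) treat noise at a sample size that grows linearly in $n$. The closest work is Yang and Ma (2026). We take from it the model, the quantity $\gamma_E$, and the device of treating misspecification as noise.

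**Origins of the techniques.**

- The contraction argument follows singular value projection (Jain, Meka and Dhillon, 2010). That paper also proves a restricted isometry for incoherent matrices, at a sample size quadratic in the rank.
- Our norms add max-norm-type constraints (Srebro and Shraibman, 2005) to the spectral $k$-support norm (McDonald, Pontil and Stamos, 2014; Grussler and Giselsson, 2018).
- Potentials without logarithmic loss are known for max-norm-type classes in online learning (Christiano, 2014; Liu et al., 2020). Lemma 3 plays that role for matrices whose singular values occupy many scales.
- Lemma 4 adapts two ideas from the study of subsampled Fourier matrices. One is the level-set decomposition of Haviv and Regev (2017). The other is the use of a single mirror descent budget for all scales, due to Burstein, Iosevich and Krause (2026).
- Lemma 5 is a local-norm version of the complexity bound of Kakade, Sridharan and Tewari (2008).

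### 1.3 Organization

Section 2 gives the model and the algorithm. Sections 3 and 4 treat exact and inexact side-information, and Section 5 lists what remains open. The appendices contain the remaining proofs and the standard inequalities we use.

### 1.4 Notation

The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The operator $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. For a scalar $\tau$, we abbreviate $P+\tau I$ to $P+\tau$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants. Throughout, $\zeta\in(0,1/3]$ and $u=\log(1/\zeta)$.

## 2 Problem Setup

### 2.1 Model formulation with exact side-information

Let $x_i=\sqrt{n_1}X^\top e_i$ and $y_j=\sqrt{n_2}Y^\top e_j$ be the rescaled feature vectors. They satisfy $n_1^{-1}\sum_ix_ix_i^\top=I$ and $n_2^{-1}\sum_jy_jy_j^\top=I$.

**Assumption 1.** $L^\star=XZ^\star Y^\top$, where $Z^\star$ has rank at most $r$ and $1\le r\le a_1\wedge a_2$. Its compact SVD is $Z^\star=U\Sigma V^\top$.

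**Assumption 2.**

- (a) *Sampling.* Entries belong to $\Omega$ independently with probability $p$.
- (b) *Incoherent features.* $\|x_i\|^2\le d$ and $\|y_j\|^2\le d$ for all $i,j$.
- (c) *Incoherent target.* $\|U^\top x_i\|^2\le s$ and $\|V^\top y_j\|^2\le s$ for all $i,j$.

These are the assumptions of Yang and Ma in rescaled form. Part (b) forces $a\le d$, and it implies (c) with $s=d$. We may therefore assume $r\le s\le d$.

### 2.2 Main Algorithm: Gradient Descent with a Relaxed Projection

We relax projectors onto incoherent subspaces to the convex sets

$$\mathcal C_X=\{P:0\preceq P\preceq I,\ \operatorname{tr}P\le r,\ x_i^\top Px_i\le s\ \ \forall i\},$$

$$\mathcal C_Y=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le r,\ y_j^\top Qy_j\le s\ \ \forall j\}.$$

For $Z\in\mathbb R^{a_1\times a_2}$, define

$$\|Z\|_X=\min\{\|B\|_F:Z=P^{1/2}B,\ P\in\mathcal C_X\},\qquad\|Z\|_Y=\min\{\|B\|_F:Z=BQ^{1/2},\ Q\in\mathcal C_Y\}.$$

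Both are finite and at least $\|Z\|_F$. Hence the penalty

$$\Gamma(Z)=\tfrac12\big(\|Z\|_X^2+\|Z\|_Y^2\big)-\|Z\|_F^2$$

is nonnegative. Taking $P=UU^\top$ and $Q=VV^\top$ shows that $\Gamma(Z^\star)=0$.

The *relaxed projection* of $W$ minimizes $\|Z-W\|_F^2+\Gamma(Z)$ over $Z$. The terms $\|Z\|_F^2$ cancel in this objective. By Schur complements, it is the semidefinite program

$$\min\ \tfrac12(\operatorname{tr}R+\operatorname{tr}R')-2\langle W,Z\rangle\quad\text{s.t.}\quad\begin{bmatrix}P&Z\\Z^\top&R\end{bmatrix}\succeq0,\ \begin{bmatrix}R'&Z\\Z^\top&Q\end{bmatrix}\succeq0,\ P\in\mathcal C_X,\ Q\in\mathcal C_Y.\tag{2}$$

This program is strictly feasible, and its solutions satisfy $\operatorname{tr}R+\operatorname{tr}R'\le8\|W\|_F^2$. It can thus be solved to any prescribed accuracy in polynomial time.

> **Algorithm 1.** Input: $M,\Omega,X,Y,p,r,s$ and a tolerance $\epsilon_{\rm opt}\ge0$. Set $Z^0=0$. For $t=0,1,\dots$:
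>
> 1. Compute $W^t=Z^t-p^{-1}X^\top\mathcal P_\Omega(XZ^tY^\top-M)Y$.
> 2. Let $Z^{t+1}$ minimize $\|Z-W^t\|_F^2+\Gamma(Z)$ to additive accuracy $\epsilon_{\rm opt}^2$.
>
> Output: $L^t=XZ^tY^\top$.

Like the method of Yang and Ma, the algorithm uses the rank and the incoherence. Upper bounds on them suffice.

## 3 Exact Side-Information

### 3.1 Main Result

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2 hold and*

$$m\ge C_0\,sd\log(d/\zeta).\tag{3}$$

*With probability at least $1-\zeta$ over $\Omega$, simultaneously for all noise matrices $E$ and all $t\ge0$,*

$$\|L^t-L^\star\|_F\le2^{-t}\|L^\star\|_F+30\sqrt r\,\gamma_E+2\epsilon_{\rm opt}.$$

In particular, the noise may depend on $\Omega$. For random noise, the proof gives more than a bound on $\gamma_E$ would.

**Corollary 1.** *In the setting of Theorem 1, let the entries of $E$ be independent, centered and sub-Gaussian with variance proxy $\sigma^2$, and independent of $\Omega$. With probability at least $1-7\zeta$, for all $t\ge0$,*

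$$\|L^t-L^\star\|_F\le2^{-t}\|L^\star\|_F+C\sigma\sqrt{\frac{ra+\log(1/\zeta)}p}+2\epsilon_{\rm opt}.$$

The proof is in Appendix C. If an estimate of rank at most $r$ is wanted, truncating the SVD of $L^t$ at most doubles the error.

Call $L^\star$ *admissible* if it satisfies Assumptions 1 and 2(c). The next result adapts standard lower-bound arguments and is proved in Appendix E.

**Proposition 1.**

*(a) Let $n_1=n_2=n$, $a_1=a_2=a\ge2r$, $4r\le s\le d$ and $4a\le d\le n$. There are features satisfying Assumption 2(b) for which the following holds when $E=0$ and $p\le1/2$. If an estimator recovers each admissible $L^\star$ with probability at least $1-\zeta$, then*

$$m\ge\frac{sd}8\log\frac a{8\zeta}.$$

*(b) Fix any features for which some matrix of rank exactly $r$ satisfies Assumption 2(c) with strict inequalities. Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For every estimator $\widehat L$, there is an admissible $L^\star$ such that $\|\widehat L-L^\star\|_F^2\ge\sigma^2ra/(32p)$ with probability at least $1/8$.*

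**Sample complexity.** At $\zeta=n^{-10}$, condition (3) reads $m\gtrsim sd\log n$. This saves a factor $\kappa^2\mu_0r$ over Yang and Ma and matches Proposition 1(a) up to an absolute constant. At fixed $\zeta$, condition (3) does not involve the ambient dimension.

**Estimation error.** For $\zeta\ge e^{-ra}$, and for any constant $\zeta$, Corollary 1 matches Proposition 1(b) up to a constant. The error contains no incoherence parameter, condition number or logarithm of the dimension.

**Comparison with noiseless IMC.** When $E=0$ and $\epsilon_{\rm opt}=0$, the iterates converge to $L^\star$. So Theorem 1 also removes the factor $\log d$ from the sample size of Chen (2015).

### 3.2 Analysis

In feature coordinates, the sampling operator is

$$\mathcal S(Z)=p^{-1}X^\top\mathcal P_\Omega(XZY^\top)Y=\frac1m\sum_{(i,j)\in\Omega}(x_i^\top Zy_j)\,x_iy_j^\top .$$

It need not be close to an isometry on all low-rank matrices. We find a convex set that contains all errors after normalization, and on which $\mathcal S$ is close to an isometry.

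Let $T=\{UA^\top+BV^\top\}$ be the tangent space at $Z^\star$, and put

$$\mathcal K=\{H:\|H\|_X\le1,\ \|H\|_Y\le1\},\qquad\mathcal B=\{G+H:G\in T,\ \|G\|_F\le1,\ H\in\mathcal K\}.$$

Both sets are symmetric, and the block constraints in (2) show that they are convex and compact. We measure progress by

$$D(Z)=\big(\|Z-Z^\star\|_F^2+\Gamma(Z)\big)^{1/2}.$$

**Lemma 1.** *Every $Z$ satisfies $Z-Z^\star\in3D(Z)\,\mathcal B$. Every $\Delta\in\mathcal B$ satisfies*

$$\|\Delta\|_F\le2,\qquad\|\Delta\|_*\le\tfrac52\sqrt r,\qquad\max_{i,j}|x_i^\top\Delta y_j|\le3\sqrt{sd}.$$

**Lemma 2 (restricted isometry).** *Under (3), with probability at least $1-\zeta$,*

$$\sup_{\Delta\in\mathcal B}\big|\langle\Delta,\mathcal S\Delta\rangle-\|\Delta\|_F^2\big|\le\tfrac1{72}.$$

The lemmas are proved in Appendices A and B.

**Proof of Theorem 1.** Work on the event of Lemma 2. If $\Delta,\Delta'\in\mathcal B$, then $(\Delta\pm\Delta')/2\in\mathcal B$. Polarization therefore gives $|\langle(I-\mathcal S)\Delta,\Delta'\rangle|\le1/36$. Define

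$$\nu(E)=\sup_{\Delta\in\mathcal B}\langle p^{-1}X^\top\mathcal P_\Omega(E)Y,\Delta\rangle,\qquad D_t=D(Z^t).$$

By (1),

$$W^t-Z^\star=(I-\mathcal S)(Z^t-Z^\star)+p^{-1}X^\top\mathcal P_\Omega(E)Y.$$

Compare the objective in Step 2 at $Z^{t+1}$ and at $Z^\star$. Using $\Gamma(Z^\star)=0$ and then Lemma 1,

$$D_{t+1}^2\le2\langle W^t-Z^\star,Z^{t+1}-Z^\star\rangle+\epsilon_{\rm opt}^2\le\big(\tfrac12D_t+6\nu(E)\big)D_{t+1}+\epsilon_{\rm opt}^2.$$

Hence $D_{t+1}\le\frac12D_t+6\nu(E)+\epsilon_{\rm opt}$. Since $D_0=\|L^\star\|_F$,

$$\|L^t-L^\star\|_F\le D_t\le2^{-t}\|L^\star\|_F+12\nu(E)+2\epsilon_{\rm opt}.\tag{4}$$

The nuclear norm bound in Lemma 1 gives $\nu(E)\le\frac52\sqrt r\,\gamma_E$. ∎

## 4 Inexact Side-Information

### 4.1 Setup

Now let $M=\mathcal P_\Omega(L^\star+E)$, where $L^\star$ need not lie in the span of the features. Following Yang and Ma, write

$$L^\star_{\rm proj}=XX^\top L^\star YY^\top,\qquad E_{\rm mis}=L^\star-L^\star_{\rm proj}.$$

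No estimate of the form $XZY^\top$ can have error below $\|E_{\rm mis}\|_F$.

### 4.2 Main Result

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $L^\star_{\rm proj}$ in place of $L^\star$, and assume (3). With probability at least $1-2\zeta$, for all $E$ and $t$,*

$$\|L^t-L^\star\|_F^2\le\|E_{\rm mis}\|_F^2+\big(2^{-t}\|L^\star\|_F+30\sqrt r\,\gamma_E+2\epsilon_{\rm opt}+\epsilon_{\rm mis}\big)^2,$$

*where*

$$\epsilon_{\rm mis}=C\sqrt{\frac{sdu}m}\Big(\|E_{\rm mis}\|_F+\sqrt{\frac up}\,\|E_{\rm mis}\|_\infty\Big).$$

The proof is in Appendix D.

**Comparison with the earlier guarantee.** Theorem 2 of Yang and Ma is stated in terms of a subspace inexactness $\delta$. As shown there, its hypotheses give

$$\|E_{\rm mis}\|_F\le\sqrt2\,\delta\|L^\star\|_F,\qquad\|E_{\rm mis}\|_\infty\lesssim\frac{\mu_0r\,\delta\|L^\star\|}{\sqrt{n_1n_2}}.$$

With $s=\mu_0r\le d$, our limiting error is then $O(\delta\|L^\star\|_F+\sqrt r\,\gamma_E)$. This holds at the smaller sample size (3), with no factor of $\kappa$ and no condition on the noise.

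## 5 Discussion

We have shown that the optimal sample size and the minimax error of IMC can be attained together in polynomial time. The paper is theoretical, and we have not tested the algorithm numerically. Two questions remain.

- **Cheaper steps.** We do not prove these rates for factored gradient descent. The question of Yang and Ma about removing the projection is also left open.
- **Very coherent features.** The upper bound contains $\log(d/\zeta)$ and the lower bound contains $\log(a/(8\zeta))$. These differ in order when $d$ is superpolynomial in $a/\zeta$.

## A Proof of Lemma 1

Put $\Pi_U=I-UU^\top$ and $\Pi_V=I-VV^\top$. Let $H=\Pi_UZ\Pi_V$ and $G=Z-Z^\star-H$. Then $G$ is the orthogonal projection of $Z-Z^\star$ onto $T$, so $\|G\|_F\le D(Z)$.

Write $Z=P^{1/2}B$ with $P\in\mathcal C_X$ and $\|B\|_F=\|Z\|_X$. Since $Z^\star\Pi_V=0$,

$$\|B\Pi_V\|_F^2=\|Z\Pi_V\|_F^2+\|(I-P)^{1/2}B\Pi_V\|_F^2\le\|Z-Z^\star\|_F^2+\|Z\|_X^2-\|Z\|_F^2\le2D(Z)^2.$$

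The matrix $P'=\Pi_UP\Pi_U/4$ belongs to $\mathcal C_X$, because

$$\|P^{1/2}\Pi_Ux_i\|\le\|P^{1/2}x_i\|+\|U^\top x_i\|\le2\sqrt s.$$

By polar decomposition, $\Pi_UP^{1/2}=2P'^{1/2}O$ for an orthogonal $O$. Thus $H=P'^{1/2}(2OB\Pi_V)$, and $\|H\|_X\le2\sqrt2\,D(Z)\le3D(Z)$. The bound on $\|H\|_Y$ is symmetric. This proves the first claim.

Now let $G+H\in\mathcal B$. The matrix $G$ has rank at most $2r$, so $\|G\|_*\le\sqrt{2r}$. With $\mathcal P_T$ the orthogonal projection onto $T$,

$$\|\mathcal P_T(x_iy_j^\top)\|_F^2\le\|U^\top x_i\|^2\|y_j\|^2+\|x_i\|^2\|V^\top y_j\|^2\le2sd,\tag{5}$$

so $|x_i^\top Gy_j|\le\sqrt{2sd}$. Writing $H=P^{1/2}B$ with $\|B\|_F\le1$ gives

$$\|H\|_F\le1,\qquad\|H\|_*\le\|P^{1/2}\|_F\le\sqrt r,\qquad|x_i^\top Hy_j|\le\sqrt{sd}.$$

Adding the bounds for $G$ and $H$ proves the second claim. ∎

## B Proof of the restricted isometry

### B.1 A strongly convex potential

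We lift $\mathcal K$ to

$$\widetilde{\mathcal K}=\{(H,P,Q):P\in\mathcal C_X,\ Q\in\mathcal C_Y,\ H=P^{1/2}B=B'Q^{1/2}\text{ for some }\|B\|_F,\|B'\|_F\le1\}.$$

This set contains zero. It is convex and compact, being a projection of the feasible set of (2) restricted to $\operatorname{tr}R,\operatorname{tr}R'\le1$.

For $\theta>0$, let $\tau_k=4^k\theta$ and define

$$\Phi_\theta(H,P,Q)=\sum_{k\ge0}2^{-k}\Big(\operatorname{tr}\big[H^\top(P+\tau_k)^{-1}H\big]+\operatorname{tr}\big[H(Q+\tau_k)^{-1}H^\top\big]\Big).$$

The series and its derivatives converge locally uniformly on $\{P,Q\succ-\theta I\}$. On $\widetilde{\mathcal K}$ each trace lies in $[0,1]$, so $0\le\Phi_\theta\le4$ there.

**Lemma 3.** *Let $P,Q\succeq0$. Let $\ddot\Phi$ be the second derivative of $\Phi_\theta$ at $(H,P,Q)$ in a direction $(\dot H,\dot P,\dot Q)$, with $\dot P,\dot Q$ symmetric. Then*

$$\ddot\Phi\ge\frac\theta{81}\big\|(P+\theta)^{-1/2}\dot H(Q+\theta)^{-1/2}\big\|_F^2.$$

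*Consequently, for all vectors $x,y$,*

$$(x^\top\dot Hy)^2\le\frac{81}\theta\,\big[x^\top(P+\theta)x\big]\big[y^\top(Q+\theta)y\big]\,\ddot\Phi.\tag{6}$$

*Proof.* Put $A_k=(P+\tau_k)^{-1}$ and $B_k=(Q+\tau_k)^{-1}$, and let $F_k=\dot PA_kH$ and $F_k'=HB_k\dot Q$. Differentiating twice gives

$$\ddot\Phi=2\sum_{k\ge0}2^{-k}h_k^2,\qquad h_k^2=\|A_k^{1/2}(\dot H-F_k)\|_F^2+\|(\dot H-F_k')B_k^{1/2}\|_F^2.$$

Define inner products $\langle N,N'\rangle_k=\operatorname{tr}(A_kNB_kN'^\top)$, with norms $|\cdot|_k$. We have $A_{k+1}\preceq A_k\preceq4A_{k+1}$, and the same holds for $B_k$. Therefore

$$|N|_{k+1}\le|N|_k\le4|N|_{k+1}.$$

Set $q_k=|\dot H|_k$ and $\varrho_k=h_k/\sqrt{\tau_k}$. Since $A_k,B_k\preceq\tau_k^{-1}I$,

$$|\dot H-F_k|_k\le\varrho_k,\qquad|\dot H-F_k'|_k\le\varrho_k.$$

Adjacent scales are linked by the identity

$$\langle F_{k+1},F'_{k+1}\rangle_k=\operatorname{tr}\big(A_k\dot PA_{k+1}HB_k\dot QB_{k+1}H^\top\big)=\langle F_k,F'_k\rangle_{k+1}.\tag{7}$$

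The second equality follows by transposing the product and cycling the trace.

The right side of (7) is at most $(q_{k+1}+\varrho_k)^2$. On the left side, both $F_{k+1}$ and $F'_{k+1}$ lie within $4\varrho_{k+1}$ of $\dot H$ in the norm $|\cdot|_k$. Their average $\bar F$ therefore satisfies

$$|\bar F|_k^2=\langle F_{k+1},F'_{k+1}\rangle_k+\tfrac14|F_{k+1}-F'_{k+1}|_k^2\le(q_{k+1}+\varrho_k)^2+16\varrho_{k+1}^2.$$

It follows that

$$q_k\le|\bar F|_k+4\varrho_{k+1}\le q_{k+1}+\varrho_k+8\varrho_{k+1}.$$

Also $q_k\le\|\dot H\|_F/\tau_k\to0$. Telescoping and applying Cauchy–Schwarz,

$$q_0\le9\sum_k\varrho_k=\frac9{\sqrt\theta}\sum_k2^{-k}h_k\le9\sqrt{\ddot\Phi/\theta}.$$

This is the first claim. Inequality (6) follows from it by Cauchy–Schwarz. ∎

### B.2 From strong convexity to uniform sampling

**Lemma 4.** *Let $\mathcal W\ni0$ be a compact convex set in a finite-dimensional space. Let $\Psi$ be $C^2$ near $\mathcal W$, with $\Psi(0)=0$ and $0\le\Psi\le R^2$ on $\mathcal W$. For $k$ in a finite set $\mathcal I$, let $\ell_{k1},\ell_{k2}$ be linear functionals such that*

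$$\nabla^2\Psi(w)[v,v]\ge\ell_{kj}(v)^2\qquad\text{for all }w\in\mathcal W\text{ and all }v,k,j.$$

*Let $f_k(w)=\varphi(\ell_{k1}(w),\ell_{k2}(w))$, where $\varphi(0,0)=0$ and $\varphi$ is 1-Lipschitz for the maximum norm. Let $\chi_k$ be independent Bernoulli$(p)$ variables, $m=p|\mathcal I|$ and $\epsilon\in(0,1]$. With probability at least $1-\zeta$, for all $w\in\mathcal W$,*

$$\Big|\sum_k(\chi_k-p)f_k(w)^2\Big|\le\epsilon p\sum_kf_k(w)^2+C\epsilon^{-3}R^2\log\frac{m+2}\zeta.$$

*Proof.* Put $K=32/\epsilon$. In Steps 1–3 we fix $J\subset\mathcal I$ and set

$$\mathcal L=\{\pm\ell_{kj}:k\in J,\ j=1,2\},\qquad\|v\|_J=\max_{\ell\in\mathcal L}\ell(v).$$

**Step 1: short descriptions at all scales.** For a linear functional $\lambda$, let $\Psi^*(\lambda)=\max_{\mathcal W}(\lambda-\Psi)$. Fix a maximizer $w_\lambda$, taking $w_0=0$. The Hessian bound gives

$$\lambda(w)-\Psi(w)\le\Psi^*(\lambda)-\tfrac12\|w-w_\lambda\|_J^2\qquad(w\in\mathcal W).$$

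This has two consequences. First, $\|w\|_J\le2R$ on $\mathcal W$. Second, $\Psi^*(\lambda+t\ell)\le\Psi^*(\lambda)+t\ell(w_\lambda)+t^2/2$ for $\ell\in\mathcal L$ and $t>0$.

Fix $w\in\mathcal W$. The gap $\Psi^*(\lambda)-\lambda(w)+\Psi(w)$ is nonnegative, and it is at most $R^2$ at $\lambda=0$. If $\ell(w-w_\lambda)>t$, replacing $\lambda$ by $\lambda+t\ell$ lowers the gap by at least $t^2/2$.

Let $t_l=2^{1-l}R$. Start from $\lambda=0$ and $w^0=0$. In stage $l=1,2,\dots$, make such updates with $t=t_l$ for as long as possible, keeping $\lambda$ from the previous stage. Let $N_l$ be the number of updates in stage $l$, and let $w^l$ be $w_\lambda$ at its end. Then

$$\|w-w^l\|_J\le t_l\quad(l\ge0),\qquad\sum_{l\ge1}N_lt_l^2\le2R^2.$$

Record each update by its functional, and the end of each stage by a stop symbol. Then $l$ and $(w^0,\dots,w^l)$ are determined by a word of length $\Lambda_l=\sum_{j=1}^l(N_j+1)$ over at most $4|J|+1$ symbols. Exchanging sums,

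$$\sum_{l\ge1}t_l^2\Lambda_l=\tfrac43\sum_{j\ge1}(N_j+1)t_j^2\le5R^2.\tag{8}$$

**Step 2: level sets.** For $k\in J$, let $l(k)$ be the first $l\ge1$ with $|f_k(w^l)|\ge Kt_l$. If there is no such $l$, then $f_k(w)=0$. Define

$$g_{lk}=f_k(w^l)^2\,\mathbf 1\{l(k)=l\},\qquad\bar g_k=\sum_lg_{lk}.$$

If $l(k)=l$, then $|f_k(w^l)|\le Kt_{l-1}+t_{l-1}+t_l\le3Kt_l$ and $|f_k(w)-f_k(w^l)|\le|f_k(w^l)|/K$. Hence

$$0\le g_{lk}\le9K^2t_l^2,\qquad|f_k(w)^2-\bar g_k|\le\frac3K\bar g_k,\qquad\bar g_k\le2f_k(w)^2.\tag{9}$$

The vector $(g_{lk})_{k\in J}$ depends on $w$ only through the word of length $\Lambda_l$.

**Step 3: random signs.** Let $(\varepsilon_k)_{k\in J}$ be independent uniform signs. For fixed $g\in[0,b]^J$, exponential Markov with parameter $2/(Kb)$ gives

$$\mathbb P\Big(\Big|\sum_k\varepsilon_kg_k\Big|>\frac1K\sum_kg_k+\frac{Kbv}2\Big)\le2e^{-v}.$$

Fix $z\ge0$. Apply this to each word that arises from some pair $(w,l)$, with $b=9K^2t_l^2$ and $v=\Lambda_l\log(8|J|+2)+z$. There are at most $(4|J|+1)^\Lambda$ words of length $\Lambda$, so the total failure probability is at most $2e^{-z}$.

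Outside this failure event, sum over $l$ and use (8) and (9). With $b_0=23K^3R^2$, we get

$$\Xi_J:=\sup_{w\in\mathcal W}\Big[\Big|\sum_{k\in J}\varepsilon_kf_k(w)^2\Big|-\frac\epsilon4\sum_{k\in J}f_k(w)^2\Big]\le b_0\big(\log(8|J|+2)+z\big).$$

Integrating the tail yields $\mathbb E\exp(\Xi_J/(2b_0))\le3\sqrt{8|J|+2}$. This also holds when $J$ is empty.

**Step 4: symmetrization.** Let

$$\Xi=\sup_{w\in\mathcal W}\Big[\Big|\sum_k(\chi_k-p)f_k(w)^2\Big|-\frac\epsilon4\sum_k(\chi_k+p)f_k(w)^2\Big].$$

Take an independent copy $\chi'$ of $\chi$, and set $J=\{k:\chi_k\ne\chi_k'\}$ and $\varepsilon_k=\chi_k-\chi_k'$. Given $J$, these are independent uniform signs on $J$. Also $\mathbb E|J|\le2m$.

Jensen's inequality gives $\Xi\le\mathbb E_{\chi'}\Xi_J$, and then $\mathbb E\exp(\Xi/(2b_0))\le3\sqrt{16m+2}$. So $\Xi\le Cb_0\log((m+2)/\zeta)$ with probability at least $1-\zeta$. Write $\chi_k+p=(\chi_k-p)+2p$ and rearrange to finish. ∎

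### B.3 Proof of Lemma 2

We first note that (3), with $C_0\ge1$, implies

$$\frac{sd}m\log\frac{m+2}\zeta\le\frac{3+\log(3C_0)}{C_0}.\tag{10}$$

The left side decreases in $m$, so it suffices to check equality in (3). There, $s\le d$ gives $\log((m+2)/\zeta)\le\log(3C_0)+3\log(d/\zeta)$.

Apply Lemma 4 with $\mathcal I=[n_1]\times[n_2]$ and $\mathcal W=\{G\in T:\|G\|_F\le1\}\times\widetilde{\mathcal K}$. Take both functionals at $(i,j)$ to be $x_i^\top(G+H)y_j$, take $\varphi(z_1,z_2)=z_1$, and let

$$\Psi(G,H,P,Q)=2sd\,\|G\|_F^2+648\,sd\,\Phi_{s/d}(H,P,Q).$$

For $\theta=s/d$, $x=x_i$ and $y=y_j$, both brackets in (6) are at most $2s$. So (5) and (6) give

$$\ddot\Psi\ge2(x_i^\top\dot Gy_j)^2+2(x_i^\top\dot Hy_j)^2\ge\big(x_i^\top(\dot G+\dot H)y_j\big)^2.$$

We may take $R^2=2600\,sd$. For $\Delta=G+H$, we have $p\sum_{i,j}(x_i^\top\Delta y_j)^2=m\|\Delta\|_F^2\le4m$. Lemma 4 now gives, for all $\Delta\in\mathcal B$,

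$$\big|\langle\Delta,\mathcal S\Delta\rangle-\|\Delta\|_F^2\big|\le4\epsilon+C\epsilon^{-3}\frac{sd}m\log\frac{m+2}\zeta.$$

Take $\epsilon=1/576$, and then take $C_0$ large in (10). ∎

## C Proof of Corollary 1

We first use the potential to bound Gaussian widths.

**Lemma 5.** *Let $g_{ij}$ be independent standard Gaussians, let $c_{ij}$ be fixed weights, and let $\theta>0$. Put*

$$\omega_{ij}(P,Q)=c_{ij}^2\big[x_i^\top(P+\theta)x_i\big]\big[y_j^\top(Q+\theta)y_j\big],\qquad\Lambda=\sup_{P\in\mathcal C_X,\,Q\in\mathcal C_Y}\sum_{i,j}\omega_{ij}(P,Q).$$

*Then $\mathbb E\sup_{H\in\mathcal K}\sum_{i,j}g_{ij}c_{ij}\,x_i^\top Hy_j\le36\sqrt{\Lambda/\theta}$.*

*Proof.* For $k=(i,j)$ and $w=(H,P,Q)$, write $F_k(w)=c_{ij}x_i^\top Hy_j$. Fix $\lambda,\eta>0$, and let $w(g)$ maximize

$$\langle g,F(w)\rangle-\lambda\Phi_\theta(w)-\eta\|w\|_F^2$$

over $\widetilde{\mathcal K}$. The objective is strongly concave, so $w(g)$ is unique and Lipschitz in $g$.

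Let $w=w(g)$ and $w'=w(g+he_k)$. Adding the two first-order optimality conditions and using (6) along the segment $[w,w']$,

$$hF_k(w'-w)\ge\lambda\langle\nabla\Phi_\theta(w')-\nabla\Phi_\theta(w),w'-w\rangle\ge\frac{\lambda\theta}{81}\cdot\frac{F_k(w'-w)^2}{\max_{[w,w']}\omega_k}.$$

Indices with $\omega_k=0$ have $F_k\equiv0$ and are omitted. Letting $h\to0$ gives $\partial_{g_k}F_k(w(g))\le81\,\omega_k(w(g))/(\lambda\theta)$ almost everywhere.

Gaussian integration by parts then yields $\mathbb E\langle g,F(w(g))\rangle\le81\Lambda/(\lambda\theta)$. By the definition of $w(g)$ and the bound $\Phi_\theta\le4$,

$$\mathbb E\sup_w\langle g,F(w)\rangle\le\frac{81\Lambda}{\lambda\theta}+4\lambda+\eta\max_{\widetilde{\mathcal K}}\|w\|_F^2.$$

Let $\eta\to0$ and optimize over $\lambda$. ∎

By (4), it remains to bound $\nu(E)$. Set $\theta=r/a$. Let $\Omega_1$ be the set of observed pairs with $\|x_i\|^2\|y_j\|^2>ma^2/u$, and let $\Omega_0=\Omega\setminus\Omega_1$.

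We have $p\sum_{i,j}\|x_i\|^2\|y_j\|^2\le ma^2$, so $\mathbb E|\Omega_1|\le u$. By the scalar case of Lemma 6(a), each of the following fails with probability at most $\zeta$:

$$|\Omega_1|\le3u,\qquad\frac{\theta^2}m\sum_{\Omega_0}\|x_i\|^2\|y_j\|^2\le3r^2.\tag{11}$$

We claim that $\Lambda\lesssim r^2$ for the weights $c_{ij}=m^{-1/2}\mathbf 1\{(i,j)\in\Omega_0\}$. Expand $\sum\omega_{ij}$ into four terms. The term containing $\theta^2$ is bounded in (11).

**The two mixed terms.** Lemma 6(a) and (3) give, with probability at least $1-\zeta$,

$$\Big\|\frac1m\sum_{(i,j)\in\Omega:\ \|x_i\|^2\le sa}\|y_j\|^2x_ix_i^\top\Big\|\le2a+\frac{sad}m\log\frac a\zeta\le3a.$$

For the other rows, $\|x_i\|^2>sa$, so $x_i^\top Px_i\le s\le\theta\|x_i\|^2$ and (11) applies. Hence, for every $P\in\mathcal C_X$,

$$\frac\theta m\sum_{\Omega_0}(x_i^\top Px_i)\|y_j\|^2\le3\theta ra+3r^2=6r^2.$$

The other mixed term is symmetric and uses one more event.

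**The product term.** Apply Lemma 4 with $\epsilon=1$ on $\mathcal W=\{(\alpha,\beta):\|\alpha\|^2,\|\beta\|^2\le10r\}$. Use the functionals $2\sqrt s\,x_i^\top\alpha$ and $2\sqrt s\,y_j^\top\beta$, together with

$$\Psi=2sd\,(\|\alpha\|^2+\|\beta\|^2),\qquad\varphi(z_1,z_2)=\frac{(|z_1|\wedge2s)(|z_2|\wedge2s)}{4s}.$$

Here $R^2=40\,sdr$. By (10), with probability at least $1-\zeta$, all $(\alpha,\beta)\in\mathcal W$ satisfy

$$\frac1m\sum_\Omega\big((x_i^\top\alpha)^2\wedge s\big)\big((y_j^\top\beta)^2\wedge s\big)\le2\|\alpha\|^2\|\beta\|^2+Cr\lesssim r^2.\tag{12}$$

Given $P\in\mathcal C_X$ and $Q\in\mathcal C_Y$, draw $\alpha\sim\mathcal N(0,P)$ and $\beta\sim\mathcal N(0,Q)$ independently. The event $(x_i^\top\alpha)^2\ge x_i^\top Px_i/4$ has probability at least $0.6$. The event $\|\alpha\|^2>10r$ has probability at most $0.1$. Since $x_i^\top Px_i\le s$,

$$\mathbb E\big[((x_i^\top\alpha)^2\wedge s)\,\mathbf 1\{\|\alpha\|^2\le10r\}\big]\ge x_i^\top Px_i/8.$$

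The same holds for $\beta$. Multiplying (12) by the indicator of $\mathcal W$ and averaging gives $m^{-1}\sum_\Omega(x_i^\top Px_i)(y_j^\top Qy_j)\lesssim r^2$. This proves the claim.

**Conclusion.** Fix $\Omega$ in these five events and in the event of Lemma 2. Let $\mathcal A\Delta=(x_i^\top\Delta y_j/\sqrt m)_{(i,j)\in\Omega}$. By Lemmas 1 and 2, $\|\mathcal A\Delta\|\le3$ on $\mathcal B$. The Gaussian width of $\mathcal A\mathcal B$ is at most the sum of three contributions:

- The tangent part contributes at most $3\sqrt{\dim T}\le3\sqrt{2ra}$.
- The set $\mathcal K$ on the coordinates $\Omega_1$ contributes at most $3\sqrt{|\Omega_1|}\le3\sqrt{3u}$.
- The set $\mathcal K$ on the coordinates $\Omega_0$ contributes at most $36\sqrt{\Lambda/\theta}\lesssim\sqrt{ra}$, by Lemma 5.

Finally, $\nu(E)=p^{-1/2}\sup_{\Delta\in\mathcal B}\langle(E_{ij})_\Omega,\mathcal A\Delta\rangle$. Lemma 6(b) gives $\nu(E)\lesssim\sigma\sqrt{(ra+u)/p}$ with conditional probability at least $1-\zeta$. Seven events were used in total, and (4) completes the proof. ∎

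## D Proof of Theorem 2

Apply (4) with target $L^\star_{\rm proj}$ and noise $E+E_{\rm mis}$. The functional $\nu$ is subadditive, and orthogonality gives

$$\|L^t-L^\star\|_F^2=\|L^t-L^\star_{\rm proj}\|_F^2+\|E_{\rm mis}\|_F^2.$$

So it suffices to show that $12\nu(E_{\rm mis})\le\epsilon_{\rm mis}$ with probability at least $1-\zeta$.

Let $\chi_{ij}$ be the indicator of $(i,j)\in\Omega$. Since $X^\top E_{\rm mis}Y=0$,

$$\nu(E_{\rm mis})=\sup_{\Delta\in\mathcal B}\frac1{\sqrt{pm}}\sum_{i,j}(\chi_{ij}-p)(E_{\rm mis})_{ij}\,x_i^\top\Delta y_j.$$

For fixed weights $c$, Lemma 5 with $\theta=s/d$ and the bound (5) give

$$\mathbb E\sup_{\Delta\in\mathcal B}\sum_{i,j}g_{ij}c_{ij}\,x_i^\top\Delta y_j\le(72+\sqrt2)\sqrt{sd}\,\|c\|_F.$$

Symmetrize, replace the signs by Gaussians, and take $c=\mathcal P_\Omega(E_{\rm mis})$. This yields $\mathbb E\,\nu(E_{\rm mis})\lesssim\sqrt{sd/m}\,\|E_{\rm mis}\|_F$.

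By Lemma 1, each summand is bounded by $3\sqrt{sd/(pm)}\,\|E_{\rm mis}\|_\infty$, and the variances sum to at most $9sd\|E_{\rm mis}\|_F^2/m$. Lemma 6(c) gives the required bound. ∎

## E Proof of Proposition 1

**(a)** We adapt the block construction of Candès and Tao (2010). Choose disjoint sets $S_1,\dots,S_a\subset[n]$, the first $r$ of size $\lceil n/s\rceil$ and the rest of size $\lceil n/d\rceil$. They fit, because $2nr/s+2na/d\le n$. Let the columns of $X=Y$ be their normalized indicators. Then Assumption 2(b) holds.

For signs $\omega_{r+1},\dots,\omega_a$, set

$$Z_\omega=\sum_{k\le r}e_ke_k^\top+d^{-1/2}\sum_{k>r}\omega_ke_ke_1^\top.$$

This matrix has rank $r$. The quantities in Assumption 2(c) are at most $s$ on the first $r$ sets and at most $1$ elsewhere, so it is admissible.

The sign $\omega_k$ affects only the block $S_k\times S_1$, which has at most $4n^2/(sd)$ entries. These blocks are missed independently, each with the same probability $q$. Since $p\le1/2$, we have $q\ge e^{-8m/(sd)}$.

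For uniformly random signs, any estimator succeeds with probability at most $(1-q/2)^{a-r}\le e^{-aq/4}$. A success probability of $1-\zeta\ge e^{-2\zeta}$ therefore forces $q\le8\zeta/a$. The claim follows.

**(b)** We use Assouad's method. Assume without loss of generality that $a=a_1$, and let $U,V$ be the singular vectors of the given matrix. For $\omega\in\{\pm1\}^{a\times r}$, put

$$Z_\omega=(KU+\eta\omega)V^\top,\qquad\eta=\frac\sigma{2\sqrt p}.$$

By continuity, all these matrices are admissible once $K$ is large.

Flipping one sign gives two data distributions with Kullback–Leibler divergence $p(2\eta)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\widehat\omega=\operatorname{sign}(X^\top\widehat LYV-KU)$. Under uniform $\omega$, each sign is wrong with probability at least $1/4$. So for some $\omega$, at least $ra/8$ signs are wrong with probability at least $1/8$. Each wrong sign contributes at least $\eta^2$ to $\|\widehat L-L^\star\|_F^2$. ∎

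## F Supporting Lemmas

**Lemma 6.** *Each of the following bounds holds with probability at least $1-\zeta$.*

*(a) (Matrix Chernoff bound; Tropp, 2012.) If $\xi_k$ are independent positive semidefinite $q\times q$ matrices with $\|\xi_k\|\le b$, then*

$$\Big\|\sum_k\xi_k\Big\|\le2\Big\|\sum_k\mathbb E\xi_k\Big\|+b\log(q/\zeta).$$

*(b) (Talagrand's comparison inequality; Liaw et al., 2017, Theorem 4.1.) Let $\xi$ have independent centered sub-Gaussian coordinates with variance proxy $\sigma^2$, let $g$ be standard Gaussian, and let $\mathcal T\ni0$ be bounded. Then*

$$\sup_{v\in\mathcal T}\langle\xi,v\rangle\le C\sigma\Big(\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle+\sqrt u\,\sup_{v\in\mathcal T}\|v\|\Big).$$

*(c) (Talagrand's concentration inequality; Klein and Rio, 2005.) Let $S=\sup_f\sum_kf_k(\xi_k)$, where the $\xi_k$ are independent and the class is separable. Suppose that $\mathbb Ef_k(\xi_k)=0$, $|f_k|\le b$ and $\sum_k\mathbb Ef_k(\xi_k)^2\le v$ for every $f$. Then*

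$$S\le2\,\mathbb ES+C\big(\sqrt{vu}+bu\big).$$
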